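# Resolving the Anonymity–Time Trade-off in Differentially Private Gossip via First Hitting Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning, a user who publishes an update may need to hide that she is its author. Differential privacy (DP) for the source of a gossip formalizes this requirement. With $n$ users, of whom $q$ collude, the best possible privacy level is about $\epsilon=\ln q$, and known protocols need about $n/q$ rounds to reach it. Guerraoui et al. (2023) asked whether this conflict between privacy and speed is inherent. We show that the answer changes when the number of rounds $T$ passes $q$. On every graph, every protocol with $T\le q/2$ has $\epsilon\ge\ln(n/T)-O(1)$. In contrast, on complete graphs and polynomial-degree expanders, a new protocol attains $\epsilon=\ln q+O(1)$ in $O(q)$ rounds, without cryptography. On these graphs, optimal privacy therefore takes $\Theta(\min\{q,n/q\})$ rounds. Our analysis writes the adversary's view as a mixture indexed by first hitting times. We also show that, under $(\epsilon,\delta)$-DP, $O(\log(1/\delta))$ rounds suffice on the complete graph.

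## 1 Introduction

Decentralized learning algorithms move models and statistics through a peer-to-peer network by random walks and gossip. Adding noise protects the content of these messages [5, 12], but it does not hide who sent them. Authorship can itself be sensitive, as when a hospital contributes an update about a rare condition. Anonymous reporting is also the basis of privacy amplification by shuffling [7, 13].

Bellet, Guerraoui and Hendrikx [1] proposed to measure the anonymity of a gossip protocol by DP with respect to its source. Guerraoui, Kermarrec, Kucherenko, Pinot and Voitovych [9] developed the theory for general graphs. They proved that $q$ colluding users force $\epsilon\ge\ln(q-1)$. They also analyzed cobra walks and Dandelion [2], two protocols with a speed parameter $\rho$. On near-Ramanujan graphs of polynomial degree, both have $\epsilon=\ln(\rho(n-q)+q)+\Theta(1)$ and need $\Omega(1/\rho)$ rounds.

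These protocols thus obey $e^{\epsilon}T=\Omega(n)$. Even against a constant number of colluders, they need linear time to achieve constant $\epsilon$. The authors of [9] left the following question open: *is this trade-off fundamental, or can some gossip protocol avoid it?*

**Contribution.** We answer the question for pure DP and worst-case colluders. The trade-off is fundamental up to order $q$ rounds, and avoidable afterwards.

1. **A lower bound for all protocols.** On every graph, a protocol with expected dissemination time $T\le q/2$ has $e^\epsilon\ge n/(8T)$ (Theorem 4.6). On polynomial-degree expanders, Dandelion is therefore optimal in this range.

2. **A protocol that avoids the trade-off.** Our protocol Decoy achieves $\epsilon\le\ln q+8$ in $O(qk)$ rounds, where $k$ is a mixing time (Theorem 4.5). Here $k=O(1)$ on polynomial-degree expanders, and $k=O(\log n)$ on expanders of degree at least $Cq\log n$. When $k=O(1)$, our bounds determine the optimal $\epsilon$ up to an additive constant, outside a constant-factor window around $T=q$ (Corollary 4.7).

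3. **Approximate privacy.** On the complete graph, $(\ln q+O(1),\delta)$-DP is achievable in $O(\log(1/\delta))$ rounds (Theorem 4.8). The lower bound persists up to order $\min\{q,\log(1/\delta)/\log n\}$ rounds.

| Polynomial-degree expanders | Rounds needed for $\epsilon=\ln q+O(1)$ |
|---|---|
| Dandelion and cobra walks [9] | $\Omega(n/q)$ |
| Optimal protocol (this paper) | $\Theta(\min\{q,n/q\})$ |

### 1.1 Related works

**Hitting times in privacy accounting.** Cyffers, Bellet and Upadhyay [5] bound the pairwise leakage of random-walk SGD using powers of the transition matrix. Li, Su, Wang, Long and Su [12] sharpen this by weighting the components of an observer's view with the distribution of a first hitting time. Their decomposition is our starting point. In their work the walk hits the observer, and the components differ in accumulated noise. In ours the walk hits an honest user while avoiding all observers, and each component reproduces a run that starts at that user. The idea that other parties can produce a copy of the target's behavior also underlies the clones analysis of shuffling [7].

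**Source anonymity.** The closest works are [1, 9]. Their lower bounds for arbitrary protocols do not involve time. Forwarding along a random path before publishing goes back to Crowds [14]. Ye et al. [17] use strong stationary times to protect a Markovian source in data release.

**Anonymous communication.** We borrow two ideas from this literature: one honest stage can protect a cascade of mixes [3], and dummy traffic can provide DP [11]. Those systems use encryption and traffic that exists independently of the message. In gossip only informed users may speak, so the source must trigger all dummy traffic and remain hidden while doing so. The anonymity trilemma [4] exploits the corruption of an entire route. Our lower bound combines this attack with a count over all routes and sources.

## 2 Preliminaries

### 2.1 Gossip protocols

Let $G=(V,E)$ be a connected graph on $n$ users. At time $0$ only the source $s$ is informed. In each synchronous round, informed users may send messages to their neighbors. A message carries a fixed payload and a header, and it informs its recipient. A user's actions may depend on $G$, on $q$, on private coins and on her own history. Only the source knows when the run began.

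The *dissemination time* is the expected number of rounds until all users are informed, maximized over $s$. To *flood* is to send a flood message to all neighbors. Every user forwards the first flood message she receives to all her neighbors.

### 2.2 Source anonymity

A set $F$ of $q\ge1$ *curious* users follows the protocol and pools its observations. The other users are *honest*. The protocol does not know $F$.

The *view* of $F$ lists all messages sent or received by its members, with their senders, recipients, headers and rounds. Rounds are counted from the first one in which $F$ receives a message. Let $\mu_s$ be the law of the view when the source is $s$.

**Definition 2.1 (Source anonymity [1, 9]).** A protocol is $(\epsilon,\delta)$-anonymous at level $q$ if, for every $F$ of size $q$, all $s,v\notin F$ and every event $\mathcal E$,
$$\mu_s(\mathcal E)\le e^\epsilon\mu_v(\mathcal E)+\delta .$$
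When $\delta=0$ we call it $\epsilon$-anonymous. We write $\epsilon^*(T)$ for the infimum of $\epsilon$ over $\epsilon$-anonymous protocols with dissemination time at most $T$.

Thus $\epsilon$-anonymity says that $\mu_v$ is a mixture in which $\mu_s$ has weight $e^{-\epsilon}$. Our upper bounds construct such a mixture.

**Remark 2.2.** Suppose the payload is a model update produced by an $\epsilon_0$-locally private randomizer. Routing is independent of the payload. By composition, the payload and the view together are $(\epsilon+\epsilon_0,\delta)$-indistinguishable between any two honest contributors, whatever their data.

### 2.3 Expanders and Dandelion

For the upper bounds, $G$ is $d$-regular with adjacency matrix $A$ and transition matrix $W=A/d$. Let $\lambda$ be the largest absolute value of a nontrivial eigenvalue of $W$, and put
$$k_0=2+\left\lceil\frac{\ln(2n/d)}{\ln(1/\lambda)}\right\rceil .$$

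In Dandelion with parameter $\rho$, the source initially holds a token. In each round the holder floods with probability $\rho$. Otherwise she passes the token to a uniformly random neighbor.

## 3 A Decoy Protocol for Anonymous Gossip

Dandelion hides the source among the users that its token visits. Optimal privacy requires about $n/q$ visits, and Dandelion makes them one at a time.

We make these visits in parallel, using decoy tokens that look exactly like the real one. The difficulty is to remove the decoys unobserved. We route all tokens through a sequence of layers so long that many layers contain no curious user. A randomly chosen layer then replaces all decoys by a single new token.

**Layers.** Assume
$$\bar\lambda:=\lambda+\sqrt{q\ln n/d}\le10^{-3}. \tag{1}$$
Let $k$ be the least odd integer that is at least $2+2\ln(2n)/\ln(1/\bar\lambda)$. Then $k\ge k_0$. Put
$$\ell=4q,\qquad \theta=\frac1{\ell+1},\qquad N=\ell k,\qquad m=\frac{n}{11qN}.$$
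For a partition $V_0,\dots,V_\ell$ of $V$, let $G_j$ be the bipartite graph formed by the edges between $V_{j-1}$ and $V_j$. Let $Q_j$ be the transition matrix of simple random walk on $G_j$.

**Lemma 3.1.** *Under (1), there is a partition with the following properties.*

*(a) Every user has between $0.9\theta d$ and $1.1\theta d$ neighbors in every layer. Every layer has size between $0.9\theta n$ and $1.1\theta n$.*

*(b) For all $1\le j\le \ell$, $x\in V_{j-1}$ and $y\in V_j$, we have $0<Q_j^k(x,y)\le2/|V_j|$.*

We fix such a partition. It is public, and $F$ may depend on it.

**The route.** The header of a token is its *position*, which increases by one in each round. Put $P=N+3k$ and $p_j=P+1+jk$ for $0\le j\le\ell$.

- From a position $p<P$, the token moves to a uniformly random neighbor.
- From position $P$, it moves to a uniformly random neighbor in $V_0$.
- In *stage* $j$, from position $p_{j-1}$ to position $p_j$, it takes $k$ steps of $Q_j$.

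Since $k$ is odd, a token at position $p_j$ is in $V_j$.

> **Algorithm 1: Decoy**
>
> 1. **Start.** The source creates a token at a uniformly random position in $I=\{2k,\dots,2k+N-1\}$.
> 2. **Forward.** Tokens follow the route independently of each other.
> 3. **Lead.** A user holding a token at position $p_\ell$ removes it and tosses a fair coin. On heads she floods, which ends the protocol. On tails she draws $J$ uniformly from $\{1,\dots,\ell\}$ and $z$ uniformly from $V_J$. She sends a notice with $(J,z)$ and a countdown to one neighbor in $V_J$. The notice is relayed along all edges of $G_J$ for $k+1$ rounds.
> 4. **Launch.** When the countdown ends, each user in $V_J$ independently creates $\mathrm{Poisson}(m/|V_J|)$ tokens at position $0$. These are the decoys.
> 5. **Merge.** When the decoys reach position $p_J$, the users in $V_J$ discard them instead of applying Step 2 or 3. At that time $z$ creates one token at position $p_J$, and everyone forgets the notice.

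By Lemma 3.1, any two users of $V_J$ are within distance $k+1$ in $G_J$, so the notice arrives in time. All headers have $O(\log n)$ bits and are readable by their recipients.

## 4 Privacy Analysis

Section 4.1 gives the guarantees for Dandelion and Decoy. Section 4.2 gives the matching lower bounds, and Section 4.3 treats $\delta>0$.

### 4.1 Pure Privacy Guarantees

Fix $F$ and two honest users $s\ne v$. We find, inside the run from $v$, a copy of the view generated by the run from $s$. The proofs are in Appendix C.

**Mixture weights from first hitting times.** For simple random walk $(X_t)$ started at $x$, define
$$w^t_{xs}=\mathbb P_x\big[X_t=s,\ \ X_r\notin F\cup\{s\}\text{ for all }0<r<t\big].$$
These events are disjoint for different $t$, unlike the events counted by $W^t(x,s)$. Their probabilities can therefore serve as mixture weights.

**Lemma 4.1.** *Let $\lambda\le1/2$ and $q\le d/1000$. For every $x$ and every integer $t$ with $2k_0\le t\le n/(48q)$, we have $w^t_{xs}\ge1/(4n)$.*

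This gives a short analysis of Dandelion. It recovers the bound of [9] for polynomial degree, and its additive term remains constant on sparse expanders.

**Proposition 4.2.** *Let $\lambda\le1/2$ and $q\le d/1000$. For every $T\ge8k_0$, Dandelion with a suitable $\rho$ has dissemination time at most $T$ and*
$$\epsilon\le\ln\max\{q,n/T\}+9 .$$
*It also achieves $\epsilon\le\ln q+9$ with dissemination time at most $n/(24q)$.*

**Exposure of a token.** In the rest of this subsection, assume (1) and $400q^2k\le n$.

**Lemma 4.3.** *The token created by an honest source reaches position $p_\ell$ without visiting $F$ with probability at least $1/2$. A token started at position $0$, at a uniformly random user of a layer disjoint from $F$, visits $F$ with probability at most $1/m$.*

**Imitation of the source.** Call stage $j$ *clean* if $V_{j-1}\cup V_j$ contains no curious user. Each user belongs to at most two stages, so at least $\ell/2$ stages are clean.

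Fix a clean stage $j$. The *trace* of a token is the list of its messages that involve $F$, with their positions, up to position $p_j$. Let $\alpha_{s,j}$ be the law of the trace of the token created by source $s$. Let $\beta_j$ be the law of the combined trace of all decoys launched when $J=j$.

**Lemma 4.4.** *For every clean $j$, we have $\beta_j\ge\alpha_{s,j}/(44eq)$ as measures.*

**The guarantee for Decoy.** Up to a factor of two, a clean stage makes the future of a token independent of its trace. The adversary therefore cannot tell whether the token it saw before that stage is the one it sees afterwards. Combining this with Lemmas 4.3 and 4.4 gives our main upper bound.

**Theorem 4.5.** *Assume (1) and $400q^2k\le n$. Then Decoy is $(\ln q+8)$-anonymous at level $q$, and its dissemination time is at most $30qk$.*

If $400q^2k>n$, then $n/(24q)\le30qk$ and Proposition 4.2 applies. So under (1) alone, $\epsilon\le\ln q+9$ is achievable in time $30qk$.

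### 4.2 Lower Bounds for Arbitrary Protocols

In a fast protocol, the payload reaches a fixed user along a short path. For a suitable $F$, the adversary sees this entire path. Each run has only one such path, so on average it offers at most $T$ alternative suspects. The proofs are in Appendix D.

**Theorem 4.6.** *Let $G$ be any connected graph and let $1\le q\le n/2-1$. Consider a protocol that is $(\epsilon,\delta)$-anonymous at level $q$ and has dissemination time at most $T$.*

*(a) If an integer $1\le r\le q$ satisfies $T\le r/2$ and $\delta\le\frac1{16}\left(\frac q{en}\right)^r$, then*
$$e^\epsilon\ge\frac n{8T}.$$
*In particular, this holds when $\delta=0$ and $T\le q/2$.*

*(b) If $\delta\le q/(4n)$, then $e^\epsilon\ge q/4$.*

Part (b) is a version of the bounds in [1, 9], included for completeness. Both parts hold even if headers are hidden from the adversary and users can coordinate for free.

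**Corollary 4.7.** *Fix $a>0$ and let $n$ be sufficiently large. Suppose that either*

- *$G$ is complete and $q<n/1000$, or*
- *$G$ is $d$-regular with $d\ge n^a$, $\lambda\le d^{-a}$ and $q\le d^{1-a}$.*

*Then there is a constant $C=C(a)$ such that*
$$\epsilon^*(T)=\begin{cases}\ln\max\{q,n/T\}+O(1),& C\le T\le q/2,\\[2pt] \ln q+O(1),& T\ge Cq.\end{cases}$$
*The optimal dissemination time of a $(\ln q+9)$-anonymous protocol is $\Theta(\min\{q,n/q\})$.*

For $q\ll\sqrt n$, the optimal value of $e^\epsilon$ thus falls from order $n/q$ to order $q$ while $T$ grows by only a constant factor.

### 4.3 Extension to Approximate Privacy

Decoy needs order $q$ layers because $F$ is chosen after the partition. When $\delta>0$, we can draw a few small layers at random and carry them in the header. The proof is in Appendix E.

**Theorem 4.8.** *Let $G$ be complete, $q<n/1000$, $2\le K\le n/(14q)$ and $0<\delta<1$. There is a protocol that is $(\ln(Kq)+9,\delta)$-anonymous at level $q$ and has dissemination time*
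$$O\!\left(1+\frac{\ln(1/\delta)}{\ln K}\right).$$

**Remark 4.9.** For $K=2$ and $\delta=n^{-C}$ with $C\ge2$, the protocol takes $O(\log n)$ rounds. Its $\epsilon$ is optimal up to an additive constant by Theorem 4.6(b). When $K$ is a fixed power of $n$, it takes $O(1+\ln(1/\delta)/\ln n)$ rounds, the same scale as in Theorem 4.6(a).

## 5 Conclusions

The trade-off $e^\epsilon T=\Omega(n)$ holds for all gossip protocols as long as the colluders can occupy a whole dissemination path. On complete graphs and polynomial-degree expanders, a constant factor more time removes it entirely. Beyond that point, decoys can supply in parallel the first-hitting events that a random walk supplies one after another. Natural next questions are the optimal trade-off on graphs without expansion, and the anonymity of many simultaneous sources.

## Appendix A. Preliminaries on Random Walks and Random Matrices

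See [6] for background on random walks. Let $\Pi=\mathbf 1\mathbf 1^\top/n$ and assume $\lambda\le1/2$. For $t\ge2$ we have $W^t-\Pi=W(W^{t-2}-\Pi)W$. The middle factor has norm at most $\lambda^{t-2}$, and every row of $W$ has Euclidean norm $d^{-1/2}$. Hence
$$|W^t(x,y)-1/n|\le\lambda^{t-2}/d .$$
Together with $W(x,y)\le1/d$, this gives, for all $x,y$,
$$\frac1{2n}\le W^t(x,y)\le\frac3{2n}\qquad(t\ge k_0), \tag{2}$$
$$\sum_{r=1}^tW^r(x,y)\le\frac tn+\frac3d\qquad(t\ge1). \tag{3}$$
In particular, a flood finishes within $k_0$ rounds.

**Lemma A.1 (Matrix Chernoff bound [16, Theorem 1.1]).** *Let $Y_i$ be independent positive semidefinite matrices of order at most $n$, with $\|Y_i\|\le R$. Put $M=\|\sum_i\mathbb EY_i\|$. For $t\ge M$,*
$$\mathbb P\Big[\Big\|\sum_iY_i\Big\|\ge t\Big]\le n\,(eM/t)^{t/R}.$$
*Consequently, $\|\sum_iY_i\|\le6M+8R\ln n$ with probability at least $1-n^{-4}$.*

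## Appendix B. Proof of Lemma 3.1

Random subsets are known to inherit spectral expansion [8, 15]. We prove the form that we need. Assign each user independently to a uniformly random layer.

**Degrees.** By (1), $\theta d\ge d/(5q)\ge2\cdot10^5\ln n$. By the scalar Chernoff bound, a given user and layer violate the degree condition in (a) with probability at most $2e^{-\theta d/300}\le n^{-4}$. The degree condition implies the size condition, because the degrees into $V_j$ sum to $d|V_j|$.

**Norms.** Let $B=A-d\Pi$. Then $\|B\|=\lambda d$, and each column $b_u$ of $B$ satisfies $\|b_u\|^2\le d$. Apply Lemma A.1 to $\sum_{u\in V_j}b_ub_u^\top$. Except with probability $n^{-4}$,
$$\|B_{V,V_j}\|^2\le6\theta\lambda^2d^2+8d\ln n .$$

Condition on a set $V_j$ satisfying this bound and the degree condition. Each row of $B_{V,V_j}$ has squared norm at most
$$1.1\theta d+|V_j|d^2/n^2\le2.2\theta d .$$
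Each user outside $V_j$ lies in $V_{j-1}$ independently, with probability $\theta/(1-\theta)\le2\theta$. Apply Lemma A.1 to the outer products of the selected rows. Except with probability $n^{-4}$,
$$\|B_{V_{j-1},V_j}\|^2\le12\theta\|B_{V,V_j}\|^2+18\theta d\ln n\le72\theta^2\lambda^2d^2+114\theta d\ln n .$$
All failure probabilities sum to at most $n^{-2}+2n^{-3}<1$. Fix a partition for which none of the bounds fails.

**Mixing.** Write $\deg$ for degrees in $G_j$, and let $e_j$ be the number of its edges. For $x\in V_{j-1}$ and $y\in V_j$, define
$$S(x,y)=\frac{A(x,y)}{\sqrt{\deg x\,\deg y}} .$$
The top singular value of $S$ is $1$, and its singular vectors have entries $\sqrt{\deg(\cdot)/e_j}$. Since $A-B$ has rank one, the second singular value satisfies
$$\sigma\le\frac{\|B_{V_{j-1},V_j}\|}{0.9\theta d}\le27\bar\lambda\le\bar\lambda^{1/2}.$$
Thus $\sigma^k\le1/(2n)$. For odd $k$,
$$Q_j^k(x,y)=\sqrt{\frac{\deg y}{\deg x}}\,\big((SS^\top)^{(k-1)/2}S\big)(x,y),$$
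and so
$$\Big|Q_j^k(x,y)-\frac{\deg y}{e_j}\Big|\le\sqrt{11/9}\;\sigma^k\le\frac{0.56}{|V_j|}.$$
By (a), $\deg y/e_j$ lies between $9/(11|V_j|)$ and $11/(9|V_j|)$. This proves (b). ∎

## Appendix C. Proofs of Section 4.1

### C.1 Proof of Lemma 4.1

A union bound over earlier visits gives
$$w^t_{xs}\ge W^t(x,s)-\sum_{b\in F\cup\{s\}}\sum_{r=1}^{t-1}W^r(x,b)\,W^{t-r}(b,s).$$
In each product, one of the two exponents is at least $k_0$. By (2), the product is at most $\frac3{2n}\big(W^r(x,b)+W^{t-r}(b,s)\big)$. Using (3) and $|F\cup\{s\}|\le2q$, the double sum is at most
$$\frac{6q}n\Big(\frac tn+\frac3d\Big)\le\frac1n\Big(\frac6{48}+\frac{18}{1000}\Big)\le\frac1{4n}.$$
Finally, $W^t(x,s)\ge1/(2n)$ by (2). ∎

### C.2 Proof of Proposition 4.2

We have $k_0\le4+\log_2(n/d)\le4n/d$, so $4k_0\le n/(48q)$. Take any integer $M$ with $4k_0\le M\le n/(48q)$, and set $\rho=1/M$. The dissemination time is at most $M+k_0\le2M$.

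Start at $v$. With probability $(1-\rho)^tw^t_{vs}$, the token first reaches $s$ at time $t$, before any flood and before any visit to $F$. On this event $F$ has seen nothing, and the protocol continues as a run from $s$. The view does not include the starting time, so its conditional law is $\mu_s$. These events are disjoint, and Lemma 4.1 gives
$$\mu_v\ge\sum_{t=2k_0}^M(1-\rho)^tw^t_{vs}\,\mu_s\ge\frac M2\cdot\frac14\cdot\frac1{4n}\,\mu_s .$$
Hence $e^\epsilon\le32n/M$.

The choice $M=\min\{\lfloor T/2\rfloor,\lfloor n/(48q)\rfloor\}$ gives $e^\epsilon\le3072\max\{q,n/T\}$. The choice $M=\lfloor n/(48q)\rfloor$ gives $e^\epsilon\le3072q$. Both claims follow, since $3072<e^9$. ∎

### C.3 Proof of Lemma 4.3

The assumptions give $qN\le n/100$, $P\le7N/4$ and $1/\theta\le5\ell/4$. They also give $\lambda\le1/2$ and $q\le d/1000$.

**The layered part.** Suppose that, at position $P$, each user holds the token with probability at most $3/(2n)$. At position $p_0$, each user holds it with probability at most
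$$d\cdot\frac3{2n}\cdot\frac1{0.9\theta d}\le\frac2{0.9\theta n}.$$
By Lemma 3.1, the bound $2/(0.9\theta n)$ also holds at every position $p_j$.

The degree measure of $G_j$ is invariant under $Q_j$, and its values differ by a factor of at most $11/9$. So at every position within a stage, each user holds the token with probability at most
$$\frac{11}9\cdot\frac2{0.9\theta n}\le\frac3{\theta n}.$$
A given user can hold the token at no more than $2k$ of the positions from $p_0$ to $p_\ell$. The expected number of visits to $F$ at these positions is therefore at most
$$\frac{6qk}{\theta n}\le\frac{7.5\,qN}n. \tag{4}$$

**The source's token.** It takes at least $k\ge k_0$ steps of $W$ before position $P$, so (4) applies by (2). By (3) and (4), it visits $F$ with probability at most
$$q\Big(\frac Pn+\frac3d\Big)+\frac{7.5\,qN}n\le\frac12 .$$

**A decoy.** Its starting user is honest. By Lemma 3.1(a), each user holds it at position $1$ with probability at most
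$$\frac{1.1\theta d}{d\cdot0.9\theta n}\le\frac3{2n}.$$
Since $W$ is doubly stochastic, this bound persists through position $P$. By (4), the decoy visits $F$ with probability at most
$$\frac{3qP}{2n}+\frac{7.5\,qN}n\le\frac{11qN}n=\frac1m .\qquad∎$$

### C.4 Proof of Lemma 4.4

Let $\alpha^p$ be the law of the trace of a token held by $s$ at position $p$. By Step 1,
$$\alpha_{s,j}=\frac1N\sum_{p\in I}\alpha^p .$$

Let $\nu$ be the law of the trace of one decoy started at a uniformly random $x\in V_j$. Suppose that its first visit to $F\cup\{s\}$ after position $0$ is a visit to $s$, at a position $p\in I$. No earlier message of this decoy involves $F$, so its trace has conditional law $\alpha^p$.

Every $p\in I$ satisfies $p<P$ and $2k_0\le p\le3N/2\le n/(48q)$. Lemma 4.1 therefore gives
$$\nu\ \ge\ \sum_{p\in I}\mathbb E_x[w^p_{xs}]\,\alpha^p\ \ge\ \frac N{4n}\,\alpha_{s,j}. \tag{5}$$

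The decoys are a $\mathrm{Poisson}(m)$ number of independent tokens, each with a uniform starting point in $V_j$. So the numbers of decoys with each possible trace $o$ are independent Poisson variables with means $m\nu(o)$. By Lemma 4.3, these means sum to at most $1$ over the nonempty traces.

For the empty trace, we get $\beta_j(\varnothing)\ge e^{-1}\ge e^{-1}\alpha_{s,j}(\varnothing)$. For a nonempty trace $o$, consider the event that one decoy has trace $o$ and all others have empty traces. By (5),
$$\beta_j(o)\ge e^{-1}m\,\nu(o)\ge\frac{mN}{4en}\,\alpha_{s,j}(o)=\frac{\alpha_{s,j}(o)}{44eq}.\qquad∎$$

### C.5 Proof of Theorem 4.5

Fix a clean stage $j$. Place a single token at position $p_j$, at a uniformly random user of $V_j$, with no notice pending. Call this time $p_j$. Let $R_j$ be the law of the list of all later messages involving $F$.

Given a trace $o$ and such a list $r$, let $\Psi(o,r)$ be the view obtained as follows. Assign to each message of $o$ the time equal to its position, append $r$, and shift the clock to the first contact with $F$. We also write $\Psi$ for the induced map on measures.

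**The run from $s$.** Set the clock so that time equals the position of the source's token. No message of stage $j$ involves $F$, so the trace is determined by the run up to position $p_{j-1}$.

Conditional on that part of the run, Lemma 3.1(b) bounds the law of the holder at position $p_j$ by twice the uniform law on $V_j$. The future depends on the past only through this holder. Hence
$$\mu_s\le2\,\Psi(\alpha_{s,j}\otimes R_j). \tag{6}$$

**The run from $v$.** Let $\mathcal A_j$ be the event that the source's token reaches position $p_\ell$ without visiting $F$, and that its last holder tosses tails and draws $J=j$. These events are disjoint for different $j$. By Lemma 4.3, $\mathbb P_v(\mathcal A_j)\ge1/(4\ell)$.

On $\mathcal A_j$, the notice travels only between honest users. So $F$ has seen nothing when the decoys are launched. Call the launch time $0$.

Up to time $p_j$, the set $F$ sees exactly the combined trace of the decoys. At time $p_j$, the decoys are replaced by one token at $z$, and the notice is forgotten. The user $z$ is uniform in $V_j$ and independent of the decoys. The conditional law of the view given $\mathcal A_j$ is therefore $\Psi(\beta_j\otimes R_j)$.

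**Comparison.** There are at least $\ell/2$ clean stages. By Lemma 4.4 and (6),
$$\mu_v\ \ge\sum_{j\text{ clean}}\frac1{4\ell}\,\Psi(\beta_j\otimes R_j)\ \ge\ \frac\ell2\cdot\frac1{4\ell}\cdot\frac1{44eq}\cdot\frac12\,\mu_s=\frac{\mu_s}{704eq}.$$
Since $704e<e^8$, the protocol is $(\ln q+8)$-anonymous.

**Time.** The first coin is tossed within $p_\ell$ rounds. Each tails adds $k+2+p_\ell$ rounds, and the expected number of tails is $1$. The flood takes at most $k$ rounds. The total is at most
$$2p_\ell+2k+2=16qk+8k+4\le30qk .\qquad∎$$

## Appendix D. Proofs of Section 4.2

### D.1 Proof of Theorem 4.6

Let $\mathbb P_s$ be the law of the whole run from $s$. It does not depend on $F$. Fix an ordering of $V$.

**Part (a).** Define the *parent* of a non-source user $u$ as the least user who sends to $u$ in the round when $u$ is first informed.

Fix a user $c$. Following parents from $c$ leads to the source along a simple path. Let $H$ be its length. Informing times strictly decrease along this path, so $\mathbb E_sH\le T$ for every $s$. Since $T\le r/2$, Markov's inequality gives $\mathbb P_s(H\le r)\ge1/2$.

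For a sequence $\gamma=(u_0,\dots,u_j)$ of distinct users with $u_0=c$, let $\mathcal E_\gamma$ be the event that the parent path begins with $\gamma$. These events are disjoint for different sequences of the same length. Moreover, if $F$ contains $u_0,\dots,u_{j-1}$ and the source is honest, then $\mathcal E_\gamma$ is an event of the view of $F$.

Fix distinct $s,v\ne c$ and $1\le j\le r$. Let $\Gamma_j(s,v)$ be the set of such sequences that have $u_j=s$ and do not contain $v$. For a set $F\subseteq V\setminus\{s,v\}$ of size $q$, apply anonymity to the union of the events $\mathcal E_\gamma$ with $\gamma\in\Gamma_j(s,v)$ and $u_0,\dots,u_{j-1}\in F$.

Now average over a uniformly random such $F$. Each $\gamma\in\Gamma_j(s,v)$ is included with the same probability,
$$\prod_{i=0}^{j-1}\frac{q-i}{n-2-i}\ge\Big(\frac q{en}\Big)^j .$$
Here we used $q(q-1)\cdots(q-j+1)\ge(q!)^{j/q}\ge(q/e)^j$. Dividing by the inclusion probability gives
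$$\sum_{\gamma\in\Gamma_j(s,v)}\mathbb P_s(\mathcal E_\gamma)\le e^\epsilon\sum_{\gamma\in\Gamma_j(s,v)}\mathbb P_v(\mathcal E_\gamma)+\delta\Big(\frac{en}q\Big)^j. \tag{7}$$

Sum (7) over $1\le j\le r$ and over all ordered pairs of distinct $s,v\ne c$. We bound the three resulting terms.

- Each sequence omits at least $n-q-1\ge n/2$ users $v$. So the left side is at least
$$\frac n2\sum_{s\ne c}\mathbb P_s(H\le r)\ge\frac{n(n-1)}4 .$$
- In any run, at most $H$ of the events $\mathcal E_\gamma$ with $j\ge1$ occur. So the first term on the right is at most $e^\epsilon(n-1)T$.
- We have $\sum_{j\le r}\delta(en/q)^j\le2\delta(en/q)^r\le1/8$. So the last term is at most $n(n-1)/8$.

Therefore $e^\epsilon T\ge n/8$.

**Part (b).** Let $\hat s$ be the least user who sends to $F$ in the first round of its view. In a run from $s$, let $b$ be the least among the first users to be informed after $s$. If $s\notin F$ and $b\in F$, then $\hat s=s$. Hence, for a uniformly random $F$ of size $q$,
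$$\mathbb E_F\sum_{s\notin F}\mu_s(\hat s=s)\ge n\cdot\frac{q(n-q)}{n(n-1)}\ge\frac q2 .$$
For each $F$, compare every $\mu_s$ with $\mu_v$ for one fixed honest $v$. The events $\{\hat s=s\}$ are disjoint, so the sum is at most $e^\epsilon+n\delta$. Thus $e^\epsilon\ge q/2-n\delta\ge q/4$. ∎

### D.2 Proof of Corollary 4.7

In both cases, $\lambda\le1/2$, $q\le d/1000$ and $k_0=O(1)$. So Proposition 4.2 and Theorem 4.6 give the formula for $C\le T\le q/2$.

Next we show that $\epsilon\le\ln q+9$ is achievable in time $O(q)$. In the second case, and in the first case with $q\le\sqrt n$, we have $\bar\lambda\le n^{-\Omega(1)}$. Then (1) holds and $k=O(1)$, so Theorem 4.5 and the observation after it apply. In the first case with $q>\sqrt n$, Proposition 4.2 gives time $n/(24q)\le q$. Together with Theorem 4.6(b), this proves the formula for $T\ge Cq$.

Proposition 4.2 also gives $\epsilon\le\ln q+9$ in time $O(n/q)$. Hence the optimal time is $O(\min\{q,n/q\})$. Conversely, by Theorem 4.6(a), a $(\ln q+9)$-anonymous protocol has either $T>q/2$ or $T\ge n/(8e^9q)$. ∎

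## Appendix E. Proof of Theorem 4.8

In this appendix, set
$$\ell=4\left\lceil\frac{\ln(1/\delta)}{\ln K}\right\rceil,\qquad h=\left\lfloor\frac n{14Kq}\right\rfloor\ge\frac n{28Kq},\qquad m=\frac h\ell .$$
If $\ell q>n/8$, Proposition 4.2 gives the result in time $n/(24q)\le\ell$. So assume $\ell q\le n/8$.

**The protocol.** A *layout* is a tuple $(V_0,\dots,V_\ell)$ of independent, uniformly random subsets of size $h$. We modify Algorithm 1 as follows.

- Every token carries a layout in its header. From a position $p<\ell$, it jumps to a uniformly random user. From position $\ell+j$, it jumps to a uniformly random user of $V_j$. Thus $p_j=\ell+1+j$, and each stage is a single step.
- A user who draws herself keeps the token for one round. This is recorded in the view if she is curious.
- The source draws a layout and a uniformly random position in $I=\{1,\dots,\ell\}$.
- On tails, the holder in Step 3 draws a fresh layout, and then $J$ and $z$. She notifies all of $V_J$ directly. The decoys and the token created by $z$ use the new layout.

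The dissemination time is at most $2p_\ell+2=4\ell+4$.

**Good layouts.** Fix $F$. Call a layout *good* if $Z=\sum_j|V_j\cap F|\le\ell/4$. A good layout has at least $\ell/2$ clean stages.

The variable $Z$ is a sum of independent hypergeometric variables, and $\mathbb EZ\le5\ell/(56K)$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial [10, Theorem 4]. So the Chernoff bound gives
$$\mathbb P(Z>\ell/4)\le\Big(\frac{e\,\mathbb EZ}{\ell/4}\Big)^{\ell/4}\le K^{-\ell/4}\le\delta .$$

**Imitation.** Fix a good layout and a clean stage $j$. A decoy visits $F$ with probability at most
$$\frac{\ell q}n+\frac\ell{4h}\le\frac\ell h=\frac1m .$$
Its first-hitting weight for $s$ at position $p\in I$ is
$$\frac1n\Big(1-\frac{q+1}n\Big)^{p-1}\ge\frac1{2n}.$$
So (5) becomes $\nu\ge\frac{\ell}{2n}\alpha_{s,j}$, and the Poisson argument of Appendix C.4 gives
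$$\beta_j\ge\frac h{2en}\,\alpha_{s,j}.$$
The holder at position $p_j$ is now exactly uniform in $V_j$, independently of the past. Hence, conditional on this layout, the view in the run from $s$ has law exactly $\Psi(\alpha_{s,j}\otimes R_j)$.

**Comparison.** In the run from $v$, the first token makes at most $2\ell$ moves. Averaged over its layout, each recipient is uniform in $V$. So this token avoids $F$ with probability at least $1-2\ell q/n\ge1/2$.

Its last holder then tosses tails with probability $1/2$. She draws a layout with the same law as a source's layout. If it is good, she picks a clean stage with probability at least $1/2$. As in Appendix C.5, the view then has law $\Psi(\beta_j\otimes R_j)$ for that layout and stage. Hence, for every event $\mathcal E$,
$$\mu_v(\mathcal E)\ \ge\ \frac18\cdot\frac h{2en}\;\mathbb P_s\big[\text{view}\in\mathcal E,\ \text{the source's layout is good}\big]\ \ge\ \frac h{16en}\big(\mu_s(\mathcal E)-\delta\big).$$
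Since $16en/h\le448eKq\le e^9Kq$, the theorem follows. ∎

## Appendix F. Limitations

First, we locate the threshold in $T$ only up to a constant factor on polynomial-degree expanders, and up to a factor $O(k)$ on sparser ones. Second, for $\delta>0$ and optimal $\epsilon$, our upper and lower bounds on time can differ by a factor of order $\log n$. Third, the lower bound concerns worst-case colluders, while the upper bounds also cover randomly placed ones. Fourth, Decoy needs a public partition of the users and a bound on $q$. Finally, as in [9], we consider a single message and colluders who follow the protocol and are fixed before the run.
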